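# The Price of Moment Matching in Return Augmentation for Off-Dynamics Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study return augmentation, which relabels the returns of source trajectories so that they can train a policy for a target environment with different dynamics. The guarantee of Wang et al. (2026) uses an oracle for the entire target return distribution, while their practical method matches only its mean and variance. We determine what is lost by matching $k$ moments. Our learner knows the source environment, the behavior policy and the first $k$ moments of the target return at every state-action pair. It has a fixed number of target trajectories, and the state space may be arbitrarily large. Suppose the horizon is $H\ge3$, the return coverage is $\alpha\le1/8$, and the target is $\epsilon$-close to deterministic with $\epsilon H\le\alpha/2$. We prove that the minimax suboptimality is, up to universal constants,

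$$H\min\Big\{1,\ \frac{\log^2(1/\alpha)}{k^2}+\frac{\log^2(1/\alpha)}{k\log(1/(\epsilon H))}+\epsilon H\Big\}.$$

For deterministic targets, mean and variance can guarantee only a $\Theta(\alpha^{1/3})$ fraction of the optimal return. With unlimited source data, a quadratically weighted likelihood attains this order.

## 1 Introduction

In offline off-dynamics reinforcement learning (RL), most of the data come from a source environment whose transitions differ from those of the target. Return-conditioned supervised learning (RCSL), which includes the Decision Transformer (Chen et al., 2021), chooses actions by conditioning on a desired return. Source returns are the wrong labels for this purpose. Wang et al. (2026) therefore proposed REAG, which transforms them to follow the target return distribution.

Their analysis assumes that the transformation is exact. As the source sample grows and the approximation error vanishes, their suboptimality bound tends to $O(\epsilon H^2/\alpha)$, however few target trajectories there are. The exact transformation is intractable, so their best-performing implementation, $\mathrm{REAG}_{\mathrm{MV}}$, matches two moments instead. This raises two questions. Does the guarantee extend to that method, or to one that matches more moments? If not, what is the best guarantee that moments support?

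We answer both, for any fixed target sample size and unrestricted finite state spaces.

- **The minimax rate.** For $H\ge3$, $\alpha\le1/8$ and $\epsilon H\le\alpha/2$, we prove the rate displayed in the abstract (Theorem 1). The lower bound covers every algorithm, even with exact moments and unlimited source data. The loss decays as $k^{-2}$ for deterministic targets, but only as $k^{-1}$ once $k$ exceeds $\log(1/(\epsilon H))$.
- **Sharp bounds for deterministic targets.** The best guaranteed fraction of the optimal return lies between $\alpha^{1/(k+1)}$ and $5\alpha^{1/(k+1)}$. The lost fraction is asymptotic to $\tanh^2(\log(1/\alpha)/(2k))$ as $\alpha\to0$, uniformly in $k$ (Theorem 2).
- **A threshold for binary rewards.** For deterministic targets, rewards in $\{0,1\}$ and small $\alpha\ge e^{-H}$, exact optimality needs $\Theta(\sqrt{H\log(1/\alpha)})$ moments, and this many suffice (Theorem 3).

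## 2 Related Work

Reward augmentation for off-dynamics RL was developed by Eysenbach et al. (2021) and Liu et al. (2022). Wang et al. (2026) moved the correction from rewards to returns, building on the RCSL analysis of Brandfonbrener et al. (2022). Known failures of return conditioning under stochastic dynamics (Brandfonbrener et al., 2022; Paster et al., 2022) concern that particular algorithm. Qu et al. (2024) prove lower bounds on the benefit of data with shifted dynamics, for learners that have no information about target returns beyond samples.

Moments of the return are a standard representation in distributional RL (Rowland et al., 2019). The closest recent work is by Bringas Miranda et al. (2026). Following Kong and Valiant (2017), they reconstruct a return distribution from $k$ moments with Wasserstein error $O(1/k)$ times its range. This locates an atom of mass $\alpha$ only to within $O(H/(\alpha k))$, and it gives no lower bound for control. Megow et al. (2026) prove limitations of moment information for a search problem. We know of no earlier minimax rate for choosing a policy from moments of the behavior return.

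Several of our tools are classical. The duality between moment matching and polynomial approximation is a standard route to lower bounds (Wu and Yang, 2016; Ma et al., 2021). The Chebyshev estimate behind our $k^{-2}$ term also governs the Lanczos method (Kuczyński and Woźniakowski, 1992). Our greedy rule is the method of conditional expectations. Our weighted likelihood is a form of reward-weighted regression (Peters and Schaal, 2007), whose effect in deterministic environments is also discussed by Russo (2026). The binary case uses polynomial bounds of Coppersmith and Rivlin (1992), Kahn et al. (1996) and Buhrman et al. (1999).

## 3 Preliminary

**Sequential Decision-Making.** The source and target are finite Markov decision processes with horizon $H$ and kernels $P^S$ and $P^T$. They share states, state-dependent action sets, an initial distribution, rewards $r(s,a)\in[0,1]$ and a behavior policy $\beta$. A state $s$ determines its time step and the reward $R(s)$ collected before it. We write $g$ for the return-to-go, $d^S_\beta$ and $d^T_\beta$ for the state occupancies, $J^T$ for the expected target return, and $\pi^\star$ for an optimal target policy.

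**Return Augmentation.** For a conditioning function $f$, the ideal RCSL policy is $\pi_f(a|s)=P^T_\beta(a\mid s,g=f(s))$. REAG replaces each source return $g$ by a label $\psi(g)$ that has the target return distribution given $(s,a)$. Theorem 4.5 of Wang et al. (2026) bounds the resulting suboptimality by estimation and approximation errors plus $O(\epsilon H^2/\alpha)$. The method $\mathrm{REAG}_{\mathrm{MV}}$ uses instead

$$\psi(g)=\mu^T(s,a)+\frac{\sigma^T(s,a)}{\sigma^S(s,a)}\big(g-\mu^S(s,a)\big),\tag{1}$$

where $\mu$ and $\sigma$ are the conditional mean and standard deviation of the behavior return. We take these quantities to be exact.

**Moment Learners.** A *$k$-moment learner* receives all the shared objects above, $P^S$, $f$, the parameters $\alpha,\epsilon$ below, and the table

$$\mathbb E^T_\beta[g^j\mid s,a],\qquad 1\le j\le k,\quad\text{all }(s,a).$$

It also receives $N^T$ independent target trajectories from $\beta$. It outputs any policy $\hat\pi$, possibly randomized and history dependent. Relabeling by (1), followed by any training procedure on any amount of source data, is a $2$-moment learner.

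## 4 Return Augmentation with Finitely Many Moments

### 4.1 Problem Class

**Assumption 1.**

1. (Near determinism) $P^T(\xi(s,a)\mid s,a)\ge1-\epsilon$ for a map $\xi$, unknown to the learner.
2. (Consistency) $f(s_1)$ is the largest return attainable from $s_1$ under $\xi$, and $f(s)=f(s_1)-R(s)$ along every trajectory.
3. (Return coverage) $P^T_\beta(g=f(s_1)\mid s_1)\ge\alpha$ for every initial state.
4. (Domain overlap) $d^T_\beta\le\gamma d^S_\beta$ for some finite $\gamma$.

Call an instance *regular* if, in addition, $\gamma=1$, $d^T_{\pi_f}\le d^T_\beta/\alpha$, and $P^T_\beta(g=f(s)\mid s)\ge\alpha$ at every state that $\pi_f$ visits. Wang et al. state return coverage for all states, but their proof uses it only at these. Our upper bounds need only Assumption 1. Our lower bounds for a shared behavior policy use regular instances, so their oracle analysis applies to the same instances.

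Fix $N^T$, and define

$$\mathcal E_k=\inf_{\text{learner}}\ \sup_{\text{instance}}\ \mathbb E\big[J^T(\pi^\star)-J^T(\hat\pi)\big].$$

The infimum is over $k$-moment learners, and the supremum is over finite instances satisfying Assumption 1 with the given $H,\alpha,\epsilon$. All bounds below hold for every $N^T$. The hard instances have a number of initial states that grows with $N^T$, which is the regime in which target data alone are insufficient.

Put $L=\log(1/\alpha)$ and $\Lambda=\log(1/(\epsilon H))$, with $\Lambda=\infty$ when $\epsilon=0$.

### 4.2 The Minimax Rate

**Theorem 1.** *Let $H\ge3$, $k\ge1$, $0<\alpha\le1/8$ and $0\le\epsilon H\le\alpha/2$. Then, with universal constants,*

$$\mathcal E_k=\Theta\Big(H\min\Big\{1,\ \frac{L^2}{k^2}+\frac{L^2}{k\Lambda}+\epsilon H\Big\}\Big).$$

**Remark 1.** The oracle bound $O(\epsilon H^2/\alpha)$ is informative only when $\epsilon H=O(\alpha)$, so Theorem 1 covers that range up to a constant. The oracle bound is linear in $\epsilon$, whereas the middle term above decays only logarithmically. At $\epsilon H=\alpha^2$, for example, the oracle loses $O(\alpha H)$, while the best $k$-moment learner loses $\Omega(H\min\{1,L/k\})$.

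**Remark 2.** Moments allow the learner to evaluate polynomials of the return. In a deterministic target, the desired return is an endpoint of the return range, where polynomials of degree $k$ have resolution $k^{-2}$. Rare lucky transitions move it into the interior, where the resolution is $k^{-1}$. Lemmas A.4 and A.6 quantify the passage between these cases.

### 4.3 Deterministic Targets and Mean–Variance Matching

For $\epsilon=0$, let $\mathcal C_k(\alpha)$ be the supremum of the numbers $c$ for which some $k$-moment learner has $\mathbb EJ^T(\hat\pi)\ge cJ^T(\pi^\star)$ on every instance. For $0<a<1$, define

$$\rho_k(a)=\cosh^{-2}\Big(\frac1k\operatorname{arcosh}\frac1{\sqrt a}\Big).$$

**Theorem 2.** *Let $\epsilon=0$, $H\ge2$, $k\ge1$ and $0<\alpha<1$. Then*

$$\rho_{k+1}(\alpha)\ \le\ \mathcal C_k(\alpha)\ \le\ \inf_{\alpha<q<1}\big\{q+(1-q)\rho_k(\alpha/q)\big\}.\tag{2}$$

*Moreover:*

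*(a) $\alpha^{1/(k+1)}\le\mathcal C_k(\alpha)\le5\alpha^{1/(k+1)}$, and $\mathcal C_2(\alpha)\le3\alpha^{1/3}$.*

*(b) $1-\mathcal C_k(\alpha)=(1+o(1))\tanh^2(L/(2k))$ as $\alpha\to0$, uniformly in $k$ and $H$.*

*(c) Suppose the target has its own behavior policy, which defines its moments, coverage and data and is not revealed to the learner. Then the best guaranteed fraction is exactly $\rho_k(\alpha)$.*

**Remark 3.** The left side of (2) is attained by supervised learning on relabeled source data. For $k=2$, keep the map (1), assuming it is defined, and replace return conditioning by the loss

$$-\mathbb E^S_\beta\sum_{t=1}^H\Big(R(s_t)+\psi(g_t)-\tfrac14\rho_3(\alpha)f(s_1)\Big)^2\log\pi(a_t|s_t).\tag{3}$$

Its minimizer over all policies earns at least $\alpha^{1/3}J^T(\pi^\star)$ in every deterministic target satisfying Assumption 1. No other use of means and variances improves this guarantee by more than a factor of three.

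### 4.4 Binary Rewards

With real rewards, no finite $k$ ensures optimality. Binary rewards produce a threshold.

**Theorem 3.** *There are universal constants $\alpha_0,c,C>0$ with the following property. Let $\epsilon=0$ and $e^{-H}\le\alpha\le\alpha_0$, and restrict rewards to $\{0,1\}$. The minimax suboptimality is $\Theta(H\min\{1,L^2/k^2\})$ for $1\le k\le c\sqrt{HL}$. It is zero for $k\ge C\sqrt{HL}$.*

## 5 An Example

Each of many initial states has two actions, chosen uniformly by $\beta$. In the target, they lead in an unknown order to two continuations. The behavior returns of these continuations, divided by $H-1$, have laws

$$\nu^+=\tfrac19\delta_1+\tfrac89\delta_{1/4},\qquad \nu^-=\tfrac13\delta_0+\tfrac23\delta_{1/2}.$$

All this randomness comes from $\beta$, so the target is deterministic and $\alpha=1/18$. In the source, each action leads to either continuation with probability $1/2$.

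Both laws have mean $1/3$ and variance $1/18$. Mean–variance matching therefore changes no label. At an initial state absent from the target data, every $2$-moment learner earns on average at most $3/4$ of the optimum. Conditioning on the exact return distribution earns the optimum.

Bell-shaped returns do not remove the obstruction. Let $2\alpha<\chi<1$, and take the pair of Lemma A.2 with $a=2\alpha/\chi$. Replace each law by $(1-\chi)\Gamma+\chi\nu^\pm$, where $\Gamma$ is a binomial law rescaled to $[0,\rho_k(a)]$. Both laws are now within total variation $\chi$ of $\Gamma$. Lemma A.1 still gives a lost fraction arbitrarily close to $(1-\rho_k(a))/2$.

## 6 Conclusion and Future Work

The oracle guarantee for return augmentation does not extend to any fixed number of matched moments. For near-deterministic targets under return coverage, we determined the minimax loss up to constants. Our upper bounds assume exact moments, and the effect of estimating them remains open. So does the exact value between the two sides of (2). The lower bounds are specific to moments, which suggests studying augmentations that match upper-tail statistics.

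## A Proof of Theorem 1

Let $\mathcal P_k$ be the real polynomials of degree at most $k$, and let $T_k$ be the Chebyshev polynomial. It satisfies $|T_k|\le1$ on $[-1,1]$ and $T_k(\cosh u)=\cosh ku$. Hence

$$T_k\big(2/\rho_k(a)-1\big)=2/a-1.\tag{4}$$

We use two classical facts about $p\in\mathcal P_k$ with $|p|\le1$ on $[-1,1]$.

- *Chebyshev's inequality:* $|p(x)|\le T_k(x)$ for $x\ge1$.
- *Bernstein's inequality:* $|p|\le(z+\sqrt{1+z^2})^k\le e^{kz}$ inside the ellipse with foci $\pm1$ and semi-minor axis $z$. This ellipse contains the complex disc of radius $z$ about $0$.

### A.1 Hard Instances

A *branch* with delay $D$ starts at step 2 and has two lanes, numbered $0$ and $1$. The agent starts in lane $0$ and waits $D$ steps, with one action and no reward. At each of these steps it slips from lane $0$ to lane $1$ with probability $\epsilon$. It never slips back, and $\xi$ keeps the current lane. The final lane is $1$ with probability $\eta=1-(1-\epsilon)^D$.

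At the end of lane $i$, the agent chooses $x$ from a finite *menu* $X_i\subset[0,1]$. It receives reward $x$ at each of the remaining $\ell=H-1-D$ steps, including the step of the choice. States after the choice record only $x$ and the time. The behavior policy draws $x$ from a law $\nu_i$, and $X_i$ is the support of $\nu_i$ unless stated otherwise. When $D=0$, we omit lane $1$.

The behavior return from the branch is $\ell x$ with $x\sim\nu=(1-\eta)\nu_0+\eta\nu_1$. The optimal value of the branch is

$$V=\ell\big[(1-\eta)\max X_0+\eta\max X_1\big].$$

**Lemma A.1.** *Let two branches, marked $+$ and $-$, have the same delay, and let $q\in(0,1)$ be rational. Suppose that $\nu^+$ and $\nu^-$ share their first $k$ moments, and that*

$$x^*:=\max X_0^+\ge\max X_0^-,\qquad \nu^+(\{x^*\})\ge\alpha/q,\qquad V^+\ge V^-.$$

*For every $k$-moment learner and $\zeta\in(0,1)$, some instance satisfying Assumption 1 has $J^T(\pi^\star)=V^+$ and expected suboptimality at least $(1-\zeta)(1-q)(V^+-V^-)$. The instance is regular if $\nu^-(\{x^*\})=0$ and each $\nu_i^+(\{x^*\})\ge\alpha$.*

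*Proof.* Take $n>N^T/\zeta$ equally likely initial states. Each has $A$ actions with reward zero, where $qA$ is an integer, and $\beta$ is uniform on them. For each initial state $j$, independently draw a uniform set $B_j$ of $qA$ actions. In the target, actions in $B_j$ lead to branch $+$ and the others lead to branch $-$. In the source, every first action leads to branch $+$ with probability $q$ and otherwise to branch $-$. All later transitions agree.

We have $f(s_1)=\ell x^*$, coverage at least $\alpha$, and $d^S_\beta=d^T_\beta$. The moment table does not depend on the sets $B_j$. At the first step this follows from moment matching, and at later steps the sets play no role. Thus the target sample is the only input that depends on them.

Condition on that sample and on the learner's randomness. At least $(1-\zeta)n$ initial states are unobserved, and their sets $B_j$ remain uniform. From each of them, the learned policy enters branch $-$ with average probability $1-q$, and then loses at least $V^+-V^-$. The claimed loss therefore holds on average over the sets, and hence for some choice of them.

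Under the last condition of the lemma, $\pi_f$ always enters branch $+$ and chooses $x^*$. Coverage at a waiting or menu state is a convex combination of the numbers $\nu_i^+(\{x^*\})$, and afterwards it is $1$. The ratio $d^T_{\pi_f}/d^T_\beta$ is at most $1/(q\nu^+(\{x^*\}))\le1/\alpha$. ∎

If states are required to be full histories, let the source choose each branch with probability $1/2$. The same proof then applies with $\gamma=2$.

### A.2 Laws with Equal Moments

**Lemma A.2.** *Let $0<a<1$ and $b=\rho_k(a)$. There are finitely supported laws $\nu^\pm$ on $[0,1]$ with the same first $k$ moments such that $\nu^+(\{1\})=a$ and the largest atom of $\nu^-$ is at $b$.*

*Proof.* Put $x_j=b\cos^2(j\pi/(2k))$ for $0\le j\le k$. Lagrange interpolation gives, for all $p\in\mathcal P_k$,

$$p(1)=\sum_j\lambda_jp(x_j),\qquad\lambda_j=\prod_{i\ne j}\frac{1-x_i}{x_j-x_i}.$$

The sign of $\lambda_j$ is $(-1)^j$. Taking $p=1$ gives $\sum_j\lambda_j=1$. Taking $p(x)=T_k(2x/b-1)$ and using (4) gives $\sum_j|\lambda_j|=2/a-1$. Therefore

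$$\nu^+=a\delta_1+a\sum_{j\text{ odd}}|\lambda_j|\delta_{x_j},\qquad\nu^-=a\sum_{j\text{ even}}\lambda_j\delta_{x_j}$$

are probability measures that agree on $\mathcal P_k$. ∎

**Lemma A.3.** *Let $Y_0\subset Y\subset\mathbb R$ be nonempty and compact, let $y^*\in Y\setminus Y_0$, and let $0\le\kappa\le\alpha\le1/8$. Suppose that every $p\in\mathcal P_k$ with $|p|\le1$ on $Y_0$ and $\kappa|p|\le1$ on $Y$ satisfies $|p(y^*)|\le1/(3\alpha)$. Then there are finitely supported laws $\nu^\pm$ on $Y$ with the same first $k$ moments such that*

$$\nu^+(\{y^*\})\ge2\alpha,\qquad\nu^-(\{y^*\})=0,\qquad\nu^\pm(Y_0\cup\{y^*\})\ge1-\kappa.$$

*Proof.* Let $e_y$ denote evaluation at $y$, a linear functional on $\mathcal P_k$. The convex hull of $\{\pm e_y:y\in Y_0\}\cup\{\pm\kappa e_y:y\in Y\}$ is compact. It contains $3\alpha e_{y^*}$, since otherwise a separating polynomial, suitably scaled, would contradict the hypothesis.

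So there is a finitely supported signed measure $\mu$ with $|\mu|(Y)\le1$ and $|\mu|(Y\setminus Y_0)\le\kappa$ such that $\sigma=3\alpha\delta_{y^*}-\mu$ annihilates $\mathcal P_k$. The positive and negative parts of $\sigma$ have equal mass, at most $(1+3\alpha)/2\le1$. Also $\sigma(\{y^*\})\ge3\alpha-\kappa\ge2\alpha$. Add the same atom in $Y_0$ to both parts to make them probability measures. ∎

The next lemma is the source of the middle term in Theorem 1. It shows that a polynomial bounded by $1/\kappa$ behaves locally like one of degree $\log(1/\kappa)$.

**Lemma A.4.** *Let $0<\kappa<1$ and $\lambda>0$, and suppose $m=\lceil\log(1/\kappa)\rceil\le k$. Put $t=\frac m{8k}\tanh^2\frac\lambda{2m}$. If $p\in\mathcal P_k$ has $|p|\le1$ on $[-1,-t]$ and $|p|\le1/\kappa$ on $[-1,1]$, then $|p(0)|\le\frac87\cosh\lambda$.*

*Proof.* Write $p(y)=\sum_jc_jy^j$. Bernstein's inequality gives $|p|\le e^{2m}$ on the disc of radius $m/k$. Cauchy's estimate then gives $|c_j|\le e^{2m}(k/m)^j$. For $|y|\le z:=m/(8k)$,

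$$\sum_{j>m}|c_jy^j|\le e^{2m}8^{-m}/7\le1/7.$$

The truncation of $p$ to degree $m$ is thus bounded by $8/7$ on $[-z,-t]$, and it equals $p(0)$ at $0$. Chebyshev's inequality on this interval gives

$$|p(0)|\le\tfrac87T_m\Big(\frac{z+t}{z-t}\Big)=\tfrac87T_m\big(\cosh(\lambda/m)\big)=\tfrac87\cosh\lambda.\qquad∎$$

### A.3 The Lower Bound

We apply Lemma A.1 three times, with $q=1/2$ and $\zeta\to0$. We use $\tanh^2u\ge\frac12\min\{1,u^2\}$.

*First term.* Take $D=0$ and the laws of Lemma A.2 with $a=2\alpha$. Since $\operatorname{arcosh}(a^{-1/2})\ge(L-\log2)/2\ge L/3$,

$$\mathcal E_k\ge\frac{H-1}2\tanh^2\frac L{3k}=\Omega\big(H\min\{1,L^2/k^2\}\big).\tag{5}$$

For the other two terms we may assume $\epsilon>0$. Take $D=\lfloor(H-1)/2\rfloor$. Then $H/4\le D\le H/2$ and $\ell\ge H/3$, so $\epsilon H/8\le\eta\le\alpha/4$.

*Third term.* Let all four behavior laws be $\delta_0$. Let $X_1^+=\{0,1\}$, and let the other menus be $\{0\}$. Here $f(s_1)=0$ and $\pi_f=\beta$, so the instance is regular. Since $V^+-V^-=\ell\eta$,

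$$\mathcal E_k\ge\ell\eta/2=\Omega(\epsilon H^2).\tag{6}$$

*Second term.* Put $\kappa=\eta/2$ and $m=\lceil\log(1/\kappa)\rceil$. Then $L\le m\le\Lambda+\log16+1\le3\Lambda$. If $m>k$, then $L^2/(k\Lambda)\le3L^2/k^2$, and (5) suffices.

Otherwise apply Lemma A.4 with $\lambda=L/2$. We have

$$t\ge\frac{L^2}{256km}\ge\frac{L^2}{768k\Lambda},\qquad\frac87\cosh\frac L2=\frac{4(1+\alpha)}{7\sqrt\alpha}\le\frac1{3\alpha}.$$

Lemma A.3 therefore applies with $Y_0=[-1,-t]$, $Y=[-1,1]$ and $y^*=0$. Move its laws to $[0,1]$ by $x=(1+y)/2$.

Let $\nu_0^\pm$ be $\nu^\pm$ conditioned on $[0,(1-t)/2]\cup\{1/2\}$. This set has mass at least $1-\eta/2$ under each law, so

$$\nu_1^\pm=\big(\nu^\pm-(1-\eta)\nu_0^\pm\big)/\eta$$

are probability measures. Moreover, $\nu_0^+(\{1/2\})\ge2\alpha$ and

$$\nu_1^+(\{1/2\})\ge\frac{2\alpha}\eta\Big(1-\frac{1-\eta}{1-\eta/2}\Big)\ge\alpha.$$

The resulting branches have $x^*=1/2$, $V^+\ge\ell/2$ and $V^-\le\ell((1-t)/2+\eta)$. They meet the regularity condition of Lemma A.1. Thus $\mathcal E_k\ge\frac\ell2(t/2-\eta)$, which holds trivially if the right side is negative. Averaging with (6) gives

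$$\mathcal E_k\ge\ell t/8=\Omega\big(HL^2/(k\Lambda)\big).$$

The three estimates together prove the lower bound.

### A.4 The Upper Bound

**Lemma A.5.** *Fix $s_1$ and put $v=f(s_1)$. Let $Q\in\mathcal P_k$ satisfy $0\le Q\le K$ at every total return possible from $s_1$ in the target. Consider a deterministic policy that maximizes*

$$h(s,a)=\mathbb E^T_\beta[Q(R(s)+g)\mid s,a],$$

*which is computable from the moment table. Its return $x$ under $\xi$ satisfies $Q(x)\ge\alpha Q(v)-\epsilon HK$.*

*Proof.* Put $U(s)=\max_ah(s,a)$. Coverage and nonnegativity give $U(s_1)\ge\alpha Q(v)$. Before the last step,

$$h(s,a)=\sum_{s'}P^T(s'|s,a)\sum_{a'}\beta(a'|s')h(s',a')\le U(\xi(s,a))+\epsilon K.$$

So $U$ falls by at most $\epsilon K$ at each step of the greedy trajectory under $\xi$. At the last step it equals $Q(x)$. ∎

**Lemma A.6.** *Assume the hypotheses of Theorem 1. Put $M=\min\{k,\Lambda\}$, and suppose $\tau:=2160L^2/(kM)\le1$. Then there is a nonnegative $p\in\mathcal P_k$ such that*

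$$p(0)=1,\qquad\epsilon Hp\le\alpha/2\ \text{ on }[-1,1],\qquad p<\alpha/2\ \text{ on }[-1,-\tau].$$

*Proof.* For $0\le u\le1$ we have $\cosh u\le1+u^2$, so $T_j(1+u^2)\ge e^{ju}/2$. Also $4\alpha^4<\alpha/2$.

*Case $M\le48L$.* The hypothesis gives $k\ge45L$. Put $d=\lfloor k/4\rfloor$ and $t=2L/d\le16L/k\le\tau$. Take

$$p(y)=\Big(\frac{T_d(1+t^2-y^2)}{T_d(1+t^2)}\Big)^2.$$

Its degree is $4d\le k$. It is at most $1$ on $[-1,1]$, and at most $4e^{-2dt}=4\alpha^4$ when $t\le|y|\le1$.

*Case $M>48L$.* Put $m=\lfloor M/8\rfloor$. Since $M>96$, we have $m\ge M/9\ge5L$. Put $\theta=(2L/m)^2\le1/5$. Let $d$ be the largest odd integer not exceeding $k/(4m)$, so that $d\ge k/(12m)$. Define the odd, increasing polynomial

$$\phi(y)=\frac1{2d}\int_0^y\Big(\frac{T_d(z)}z\Big)^2dz.$$

For odd $d$, $|T_d(\sin u)|=|\sin du|$. Hence the integrand is at most $\min\{d^2,z^{-2}\}$ on $[-1,1]$, and at least $4d^2/\pi^2$ when $|z|\le1/d$. It follows that $|\phi|\le1$ on $[-1,1]$, and that $\phi(-t)\le-dt/5$ for $0\le t\le1/d$.

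Choose $t=5\theta/d$. Then $t\le1/d$ and $t\le240L^2/(mk)\le\tau$. Take

$$p(y)=\Big(\frac{T_m(1+\theta+\phi(y))}{T_m(1+\theta)}\Big)^2.$$

Its degree is $2m(2d-1)\le k$. On $[-1,-t]$ the argument in the numerator lies in $[0,1]$, so $p\le4e^{-2m\sqrt\theta}=4\alpha^4$. On $[-1,1]$ it lies in $[0,3]$, so $p\le36^m\le e^{M/2}$. Hence $\epsilon Hp\le e^{-M/2}\le\alpha/2$. ∎

*Proof of the upper bound.* If $\tau>1$, the trivial bound $\mathcal E_k\le H$ suffices. Otherwise apply Lemma A.5 with $Q(x)=p((x-v)/H)$. The greedy return $x$ under $\xi$ satisfies $Q(x)\ge\alpha/2$, so $x>v-\tau H$.

Under any policy, all transitions follow $\xi$ with probability at least $1-\epsilon H$. The greedy policy therefore has value at least $v-\tau H-\epsilon H^2$, and the optimal value is at most $v+\epsilon H^2$. Averaging over $s_1$ gives $\mathcal E_k\le\tau H+2\epsilon H^2$. Since $1/M\le1/k+1/\Lambda$, Theorem 1 follows. ∎

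## B Proof of Theorem 2

*Right side of (2).* Apply Lemma A.1 with $D=0$ and the laws of Lemma A.2 for $a=\alpha/q$. Here $V^-/V^+=\rho_k(\alpha/q)$. This proves the bound for rational $q$, and continuity gives it for all $q$.

*Left side of (2).* Put $b=\rho_{k+1}(\alpha)$, and define

$$W(z)=T_{k+1}(2z/b-1)-1,\qquad w(z)=\frac{W(z)}{z-b}.$$

Since $W(b)=0$, we have $w\in\mathcal P_k$. Since $-2\le W\le0$ on $[0,b]$ and $W>0$ on $(b,\infty)$, we have $w\ge0$ on $[0,\infty)$ and $w(1)>0$. By (4), $W(1)=2/\alpha-2$.

Fix $s_1$ with $v=f(s_1)>0$; if $v=0$, every policy is optimal from $s_1$. Define

$$h(s,a)=\mathbb E^T_\beta\Big[w\Big(\frac{R(s)+g}v\Big)\Bigm|s,a\Big],\qquad h(s)=\sum_a\beta(a|s)h(s,a),$$

and let $\pi_w(a|s)=\beta(a|s)h(s,a)/h(s)$ whenever $h(s)>0$. Coverage gives $h(s_1)>0$. Determinism gives $h(s_t,a_t)=h(s_{t+1})$, so the product of the ratios $\pi_w/\beta$ along a trajectory telescopes to $w(Z)/h(s_1)$. Here $Z\in[0,1]$ is the total return divided by $v$. Therefore

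$$\mathbb E^T_{\pi_w}[Z]-b=\frac{\mathbb E^T_\beta[W(Z)]}{h(s_1)}\ge\frac{\alpha(2/\alpha-2)-2(1-\alpha)}{h(s_1)}=0.$$

Averaging over $s_1$ proves (2).

*Remark 3.* Let $\psi$ be any relabeling that matches $k$ moments. Given $(s,a)$, the source expectation of $w((R(s)+\psi(g))/v)$ is $h(s,a)$. The log loss with these weights is thus minimized by $\pi_w$ at every source-visited state with $h(s)>0$. By domain overlap, these include all states that $\pi_w$ visits in the target. For $k=2$, the identity $T_3(y)-1=(y-1)(2y+1)^2$ gives $w(z)\propto(z-b/4)^2$. This is the weight in (3), up to a positive factor that depends only on the state.

*(a)* For $u\ge0$, convexity of $\log\cosh$ and the bound $\cosh u\le e^u$ give

$$\tfrac12(\cosh u)^{1/k}\le\cosh(u/k)\le(\cosh u)^{1/k}.$$

Hence $a^{1/k}\le\rho_k(a)\le4a^{1/k}$. Also $\rho_2(a)=2\sqrt a/(1+\sqrt a)$. Now take $q=\alpha^{1/(k+1)}$ in (2).

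*(b)* We have $1-\rho_k(a)=\tanh^2(\operatorname{arcosh}(a^{-1/2})/k)$ and

$$\tfrac12\log(1/a)\le\operatorname{arcosh}(a^{-1/2})\le\tfrac12\log(4/a).$$

For $L>1$, take $q=1/L$ in (2). Concavity of $\tanh$ gives

$$\Big(1-\frac1L\Big)\Big(1-\frac{\log L}L\Big)^2\le\frac{1-\mathcal C_k(\alpha)}{\tanh^2(L/(2k))}\le\Big(1+\frac{\log4}L\Big)^2.$$

*(c)* Let $0<b<\rho_k(\alpha)$ and $v=f(s_1)>0$. The polynomial $Q(x)=\frac12\big(1+T_k(2x/(bv)-1)\big)$ is nonnegative on $[0,v]$ and at most $1$ on $[0,bv]$. By (4), $Q(v)>1/\alpha$. The greedy policy of Lemma A.5 uses only the moment table, and its return exceeds $bv$.

For the converse, use the construction of Lemma A.1 with $D=0$, $|B_j|=1$, and the laws of Lemma A.2 for $a=\alpha$. Let the target behavior policy always choose the action in $B_j$. Let the source behavior policy be uniform on first actions, and let the source send all of them to branch $+$. Coverage is $\alpha$, and the two occupancies agree. Again only the target sample depends on the sets $B_j$. From an unobserved initial state, the learner enters branch $-$ with average probability $1-1/A$. Let $A,n\to\infty$. ∎

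## C Proof of Theorem 3

We use two published results.

**Lemma C.1** (Coppersmith and Rivlin, 1992). *There are universal constants $a_0,b_0>0$ such that the following holds for $k\le n$. If $p\in\mathcal P_k$ has $|p(i)|\le1$ for $i=0,\dots,n$, then $|p|\le a_0e^{b_0k^2/n}$ on $[0,n]$.*

**Lemma C.2** (Kahn et al., 1996; Buhrman et al., 1999). *For every integer $v\ge1$ and $0<\delta\le1/3$, there is a polynomial $p$ of degree $O(\sqrt{v\log(1/\delta)})$ with $|p(v)-1|\le\delta$ and $|p(i)|\le\delta$ for $i=0,\dots,v-1$.*

Lemma C.2 is the univariate form of the bound on the $\delta$-approximate degree of AND. Throughout, take $\alpha_0\le e^{-3}$, so that $H\ge L\ge3$.

*Large $k$.* If $v=f(s_1)=0$, every policy is optimal from $s_1$. Otherwise take $p$ from Lemma C.2 with $\delta=\alpha$. The polynomial $Q=p^2$ has degree at most $C\sqrt{HL}$. By Lemma A.5, the greedy return $x\in\{0,\dots,v\}$ satisfies

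$$Q(x)\ge\alpha(1-\alpha)^2>\alpha^2.$$

Hence $x=v$.

*Small $k$.* The upper bound is contained in Theorem 1. For the lower bound, put

$$\ell=H-1,\qquad j=\Big\lfloor\ell\min\Big\{\frac12,\frac{L^2}{81k^2}\Big\}\Big\rfloor,\qquad n=\ell-j\ge\ell/2.$$

Since $k\le c\sqrt{HL}\le cH$, a small enough $c$ ensures $j\ge1$, $k\le n$ and $b_0k^2/n\le L/3$. Suppose $p\in\mathcal P_k$ has $|p|\le1$ on $\{0,\dots,n\}$. Lemma C.1 and Chebyshev's inequality give

$$|p(\ell)|\le a_0e^{L/3}\,T_k(1+2j/n)\le a_0e^{L/3+2k\sqrt{j/n}}\le a_0e^{2L/3}\le\frac1{3\alpha},$$

where the last step holds for small enough $\alpha_0$.

Apply Lemma A.3 with $Y_0=\{0,\dots,n\}$, $y^*=\ell$, $Y=Y_0\cup\{\ell\}$ and $\kappa=0$. Use its laws, divided by $\ell$, in Lemma A.1 with $D=0$ and $q=1/2$. Let option $i/\ell$ pay $1$ for $i$ steps and $0$ afterwards. This makes the rewards binary and leaves the total returns and the proof of that lemma unchanged. Since $V^+-V^-\ge j$, the minimax suboptimality is at least $j/2=\Omega(H\min\{1,L^2/k^2\})$. ∎
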